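# Identifiability of semiparametric Pareto mixtures with an arbitrary symmetric component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang, Wang and Jin modeled reported earnings by a mixture of one Pareto distribution and an unknown symmetric distribution. They proved identifiability when the symmetric component has a continuous density whose tail is lighter than the Pareto tail. We show that symmetry alone is enough. Identifiability persists when the Pareto component is replaced by an unknown finite mixture of Pareto distributions. More generally, it holds for infinite mixtures whose thresholds lie in an unknown Lebesgue-null set and whose shape parameter has all exponential moments. Neither of these two conditions can be dropped. We also treat a nonparametric class of analytic densities on a half-line, which contains the shifted exponential, gamma and lognormal densities. For this class we find every case of nonidentifiability; such cases occur only at the proportions 1/3, 1/5, 1/7, …. For finite Pareto mixtures with parameters in a known compact set, we give an estimator that is strongly consistent for every symmetric component and asymptotically normal under explicit nondegeneracy conditions.

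**AMS 2000 subject classifications:** Primary 62G05; secondary 62E10.

**Keywords and phrases:** Semiparametric mixture models, Identifiability, Pareto mixtures, Symmetric distributions, Minimum distance estimation.

## 1. INTRODUCTION

Reported values of return on equity (ROE) are often unusually frequent just above zero, because firms have incentives to avoid announcing a loss [4]. To measure this effect among Chinese listed companies, Huang et al. [7] described real earnings by an unknown symmetric distribution and manipulated earnings by a Pareto distribution. The weight of the Pareto component is then the share of manipulated reports. This interpretation requires that the distribution of the data determine the decomposition.

The model is an instance of the two-component mixture

$$f(x)=\lambda g(x)+(1-\lambda)p(x-\mu),\tag{1}$$

in which $p$ is an unknown density symmetric about zero. Symmetry was used to identify location mixtures by Bordes et al. [3] and Hunter et al. [8]. For model (1) with known $g$, Bordes et al. [2] obtained identifiability from moment conditions and showed that it can fail in general. Hohmann and Holzmann [6] allowed an unknown location in $g$, under assumptions on the tails of the characteristic functions. Xiang et al. [15] and Ma and Yao [10] studied estimation when $g$ has unknown parameters. Xiang et al. [16] survey this literature.

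For the Pareto density

$$g(x;\alpha,\beta)=\beta\alpha^\beta x^{-\beta-1}I(x\ge\alpha),\qquad \alpha,\beta>0,\tag{2}$$

the strongest result known to us is Theorem 2.1 of Huang et al. [7]. It states that (1) is identifiable if

$$p\text{ is continuous}\quad\text{and}\quad \lim_{x\to\infty}p(x)x^{\beta+1}=0.\tag{3}$$

Their proof recovers $\alpha$ from the only jump of $f$, and $\beta$ from the tail of $f$. Both steps break down when the symmetric component may have jumps or heavy tails of its own. Huang et al. also asked about identifiability with other parametric components, naming the exponential and the normal as examples.

In this paper, we remove (3) and also allow the asymmetric component to be nonparametric. The proofs wrap two competing decompositions around a circle on which their two reflections coincide. This amounts to evaluating characteristic functions at the zeros of a sine, a device already present in the Fourier arguments of [2, 3]. The additional step here is analytic continuation. The wrapped difference of the asymmetric components continues to a right half-plane, symmetry continues it to a left half-plane, and Liouville's theorem forces it to vanish.

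We make three contributions. First, we prove identifiability for every symmetric component and every Pareto mixing measure whose threshold marginal is singular and whose shape marginal has all exponential moments. We also show that neither condition can be dropped. Second, for the class of analytic one-sided densities defined in Section 2.2, we give a necessary and sufficient condition for the decomposition to be unique. This answers the question of [7] for exponential, gamma and lognormal components. Third, for finite Pareto mixtures over a compact parameter set, we estimate the number of components and their parameters consistently, and obtain a normal limit in nondegenerate cases.

Section 2 states the identifiability results, and Section 3 develops the estimator. Section 4 gives examples and returns to the ROE model. Section 5 is a discussion, and the Appendix contains the proofs.

## 2. IDENTIFIABILITY

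### 2.1 Model and identifiability

We work with measures, so that the symmetric component need not have a density. For a finite signed measure $S$ on $\mathbb R$, let $\tau_dS$ and $R_\mu S$ be its images under $x\mapsto x+d$ and $x\mapsto2\mu-x$. We call $S$ symmetric about $\mu$ if $R_\mu S=S$.

Let $\Xi=(0,\infty)^2$. For a finite signed Borel measure $Q$ on $\Xi$, let $G_Q$ be the measure with density

$$g_Q(x)=\int_\Xi g(x;\alpha,\beta)\,Q(d\alpha,d\beta).$$

Consider the model

$$F=G_Q+(1-\lambda)\tau_\mu P,\qquad Q\ge0,\quad \lambda=Q(\Xi)<1,\tag{4}$$

where $\mu\in\mathbb R$ and $P$ is any probability measure symmetric about zero. The semiparametric Pareto mixture density (SPMD) model of [7] corresponds to $Q=\lambda\delta_{(\alpha,\beta)}$ with $0<\lambda<1$. We keep this name whether or not $P$ has a density. We impose two conditions, both on $Q$.

**(C1)** $Q$ is concentrated on $A\times(0,\infty)$ for some Borel set $A$ of Lebesgue measure zero.

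**(C2)** $\int_\Xi e^{t\beta}\,Q(d\alpha,d\beta)<\infty$ for every $t>0$.

The set $A$ is unknown and may depend on $Q$. It may be dense, unbounded or uncountable.

**Theorem 2.1.** *Suppose that $(Q,\mu,P)$ and $(\tilde Q,\tilde\mu,\tilde P)$ give the same distribution in (4), and that $Q$ and $\tilde Q$ satisfy (C1) and (C2). Then $Q=\tilde Q$, $\mu=\tilde\mu$ and $P=\tilde P$.*

*In particular, the SPMD model is identifiable with no condition on $P$ other than symmetry. The same holds for its extension to an unknown finite number of Pareto components.*

Thus the symmetric component may have atoms, may cancel the jump at a Pareto threshold, and may have heavier tails than all the Pareto components.

Without a symmetric component, identifiability is known for finite Pareto mixtures [1], and for mixtures over the threshold at a fixed shape it follows from Teicher [14]. Theorem 2.1 lets both parameters be mixed nonparametrically. Condition (C1) plays a role like that of the thinness conditions of Nguyen and Nguyen [11] for Gaussian location-scale mixtures. See also Le et al. [9] on the failure of identifiability when several parameters are mixed freely.

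The next result shows that neither condition can be removed, even when the true distribution has a single Pareto component.

**Theorem 2.2.** *(a) Every SPMD distribution with $\mu>\alpha$ has another representation (4) in which $\tilde Q$ satisfies (C2) and $\tilde Q(\Xi)<\lambda$.*

*(b) For every $t_0>0$, there is an SPMD distribution having another representation (4) in which $\tilde\mu\ne\mu$, the measure $\tilde Q$ has a single threshold, and $\int e^{t_0\beta}d\tilde Q<\infty$.*

Without (C1), therefore, even the proportion $\lambda$ is not identified. Nor can (C2) be weakened to the existence of any one exponential moment.

### 2.2 General one-sided components

Let $\mathcal H$ be the class of probability densities $q$ on $(0,\infty)$ that extend holomorphically to $\{\operatorname{Re}z>0\}$ and satisfy

$$|q(x+iy)|\le(1+|y|)^N\gamma(x),\qquad x>0,\ y\in\mathbb R.\tag{5}$$

Here $N\ge0$, and $\gamma:(0,\infty)\to[0,\infty)$ is nonincreasing with $\int_1^\infty\gamma<\infty$. Both may depend on $q$. Let $\mathcal G$ consist of the distributions with density $q(x-a)I(x>a)$, where $q\in\mathcal H$ and $a\in\mathbb R$.

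The class $\mathcal H$ is closed under finite mixtures and contains the following densities.

- *Completely monotone densities*, $q(x)=\int_0^\infty e^{-sx}\kappa(ds)$ with $\kappa\ge0$. These satisfy $|q(x+iy)|\le q(x)$. Hence $\mathcal G$ contains all translates of exponential and Pareto distributions.
- *Gamma and inverse Gaussian densities*, which are proportional to $x^b\exp(-sx-c/x)$ with $s>0$ and $c\ge0$. For $z=x+iy$ we have $|e^{-c/z}|\le1$. Moreover, $|z|^b$ is at most $x^b$ if $b\le0$, and at most $(1+x)^b(1+|y|)^b$ if $b>0$.
- *Lognormal densities*. If the log-variance is $\sigma^2$, then $|q(z)|\le e^{\pi^2/(8\sigma^2)}q(|z|)$, so we may take $\gamma(x)$ proportional to $\sup_{u\ge x}q(u)$.

Consider the model

$$F=\lambda G+(1-\lambda)\tau_\mu P,\qquad 0<\lambda<1,\quad G\in\mathcal G,\tag{6}$$

where $P$ is again an arbitrary probability measure symmetric about zero.

**Theorem 2.3.** *In model (6), $F$ always determines $\lambda$, and it determines $G$ up to translation. A second representation of $F$ in (6) exists if and only if, for some integer $m\ge1$ and some $d\ne0$,*

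$$\lambda=\frac1{2m+1}\quad\text{and}\quad \tau_\mu P=\frac1{2m}\sum_{j=1}^m\big(\tau_{jd}G+R_\mu\tau_{jd}G\big).\tag{7}$$

*In that case there are exactly two representations. The second has $\tilde G=\tau_{md}G$ and $\tilde\mu=\mu-d/2$.*

It follows that (6) is identifiable whenever $G$ is restricted to a subfamily of $\mathcal G$ in which no two distinct members are translates. This covers the unshifted exponential, gamma, inverse Gaussian and lognormal families. It also covers the whole class $\mathcal H$ when the endpoint $a$ is known. When the endpoint is free, (7) lists all the exceptions.

## 3. ESTIMATION PROCEDURE

### 3.1 Estimation with an unknown number of Pareto components

Let $X_1,\dots,X_n$ be independent observations from (4), with true values $(Q_0,\mu_0,P_0)$. Write $S_0=F-G_{Q_0}$ for the symmetric part. Fix a compact rectangle $K\subset\Xi$. For $k\ge1$, put

$$\Theta_k=\Big\{\theta=(\lambda_j,\alpha_j,\beta_j)_{j\le k}:\ \lambda_j\ge0,\ \sum_j\lambda_j\le1,\ (\alpha_j,\beta_j)\in K\Big\}.$$

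Let $Q_\theta=\sum_j\lambda_j\delta_{(\alpha_j,\beta_j)}$, $G_\theta=G_{Q_\theta}$ and $\psi_\theta(t)=\int e^{itx}G_\theta(dx)$.

Following Butucea and Vandekerkhove [5], we measure asymmetry by the imaginary part of a Fourier transform. With $\varphi_n(t)=n^{-1}\sum_{l=1}^ne^{itX_l}$, define

$$M_n(\theta,\mu)(t)=\operatorname{Im}\big[e^{-it\mu}\{\varphi_n(t)-\psi_\theta(t)\}\big].$$

Define $M(\theta,\mu)$ in the same way from the characteristic function $\varphi$ of $F$. Let $\|\cdot\|$ be the norm of $L_2(W)$, where $W$ is the standard normal distribution. The procedure has three steps.

1. Compute $D_{n,k}=\inf\{\|M_n(\theta,\mu)\|:\theta\in\Theta_k,\ \mu\in\mathbb R\}$.
2. Let $\hat k$ be the least $k\le n$ with $D_{n,k}\le n^{-1/3}$, or $n$ if there is none.
3. Choose a measurable $(\hat\theta,\hat\mu)\in\Theta_{\hat k}\times\mathbb R$ with $\|M_n(\hat\theta,\hat\mu)\|\le D_{n,\hat k}+n^{-1}$.

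**Theorem 3.1.** *Suppose that $Q_0=Q_{\theta_0}$, with $\theta_0\in\Theta_{k_0}$, has exactly $k_0\ge1$ atoms. Then, for every symmetric $P_0$, almost surely $\hat k=k_0$ for all large $n$, and $(\hat\theta,\hat\mu)\to(\theta_0,\mu_0)$ after relabeling the components.*

### 3.2 Asymptotic distribution

Let $\mathcal L$ be the linear span of the $3k_0$ partial derivatives in $\theta$, at $\theta_0$, of

$$G_\theta\big((x,\infty)\big)-G_\theta\big((-\infty,2\mu_0-x)\big).$$

These are functions of $x$, defined at all but finitely many points. Let $\dot M(t)$ be the gradient of $M(\theta,\mu)(t)$ at $(\theta_0,\mu_0)$, and put

$$J=\int\dot M\dot M^T dW,\qquad \Sigma=\operatorname{Cov}\Big[\int\sin\{t(X_1-\mu_0)\}\dot M(t)\,W(dt)\Big].$$

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that the atoms of $Q_0$ are interior to $K$, that their thresholds are distinct, and that $\alpha_i+\alpha_j\ne2\mu_0$ for all $i\le j$. If $S_0$ does not have a density belonging to $\mathcal L$, then $J$ is nonsingular and, after relabeling,*

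$$\sqrt n\,\{(\hat\theta,\hat\mu)-(\theta_0,\mu_0)\}\xrightarrow{d}N(0,J^{-1}\Sigma J^{-1}).$$

*Under the stated assumptions on the thresholds, the condition on $S_0$ holds if $P_0$ has a twice continuously differentiable density. It also holds if $k_0=1$ and $P_0$ has a density satisfying (3).*

## 4. EXAMPLES AND APPLICATION

**Example 1.** The second simulation of Huang et al. [7] mixes a Pareto distribution having $\alpha=0.1$ and $\beta=3$ with a scaled $t_3$ distribution centered at $0.4$. Here $p(x)x^4$ has a positive limit, so (3) fails. Theorem 2.1 gives identifiability for this design, and Theorem 3.2 gives a $\sqrt n$-consistent estimator when $K$ contains $(0.1,3)$ in its interior. Both conclusions remain true with a Cauchy component.

**Example 2.** Let $G$ be standard exponential, $P$ standard Laplace and $\mu\ne0$, and let $Y\sim G$. For $\lambda=1/3$, the distribution (6) is the equal mixture of the laws of $Y$, $\mu+Y$ and $\mu-Y$. The last two together are symmetric about $\mu$, while the first and last together are symmetric about $\mu/2$. This is (7) with $m=1$ and $d=\mu$. Thus a continuous, light-tailed $p$ does not by itself exclude a second representation in (6).

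**The ROE model.** Huang et al. [7] report $\lambda=0.102$, $\alpha=0.065$, $\beta=2.911$ and $\mu=0.1172$. At this value of $\beta$, condition (3) requires real earnings to have finite variance, and it attributes the extreme right tail to manipulation. By Theorem 2.1, neither premise is needed to identify the manipulated share. One may also allow finitely many groups of firms with different thresholds and shapes. On the other hand, the reported $\mu$ exceeds $\alpha$. At these values, Theorem 2.2(a) shows that the share is not identified if the distribution of thresholds is left unrestricted.

## 5. DISCUSSION

We have shown that symmetry alone separates an unknown component from any Pareto mixture satisfying (C1) and (C2). For the class $\mathcal G$, the only ambiguity is the translation described by (7).

Some questions remain. Conditions (C1) and (C2) cannot be removed from Theorem 2.1, but we do not claim that they are necessary for every identifiable subfamily. The arguments use one-sided support and do not cover a normal component. The estimator of Section 3 is not claimed to be efficient, and we have not examined it numerically. Its rate in the degenerate cases excluded from Theorem 3.2 is not determined here.

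## APPENDIX A

### A.1 Proofs for Section 2

Given $T>0$, let $\rho(x)$ denote the representative of $x$ modulo $T$ in $(0,T]$.

**Lemma A.1.** *(a) A finite signed measure that is symmetric about two distinct points is zero.*

*(b) Let $S$ and $\tilde S$ be finite signed measures symmetric about $\mu$ and $\tilde\mu$, and suppose that $\tilde S-S$ has density $v$. If $T>0$ and $2(\mu-\tilde\mu)\in T\mathbb Z$, then $H(x)=\sum_{j\in\mathbb Z}v(x+jT)$ satisfies $H(x)=H(2\mu-x)$ almost everywhere.*

*Proof.* (a) Two distinct reflections compose to a nonzero translation. The total variation measure is finite and invariant under this translation, so it is zero.

(b) The two reflections induce the same map on $\mathbb R/T\mathbb Z$. The images of $S$ and $\tilde S$ on this circle are both invariant under that map, and their difference has density $H$. ∎

A suitable $T$ always exists. We take $T=2|\mu-\tilde\mu|$ if the centers differ, and any $T>0$ will do if they coincide.

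**Lemma A.2.** *Let $B_1$ and $B_2$ be holomorphic on $\{\operatorname{Re}w>-\varepsilon\}$ for some $\varepsilon>0$, and bounded by a polynomial in $|w|$ on $\{\operatorname{Re}w\ge0\}$. Suppose that $B_1^{(l)}(0)=(-1)^lB_2^{(l)}(0)$ for all $l\ge0$, and that $B_1(w)\to0$ as $w\to+\infty$ along the real axis. Then $B_1\equiv0$.*

*Proof.* By the identity theorem, $B_1(w)=B_2(-w)$ on the strip $|\operatorname{Re}w|<\varepsilon$. These two functions therefore join to form an entire function of polynomial growth. By Liouville's theorem it is a polynomial, and its limit at $+\infty$ forces it to be zero. ∎

Theorem 2.1 follows from a statement about signed measures, which is also needed in Section A.2.

**Proposition A.3.** *Let $\Delta$ be a finite signed measure on $\Xi$ such that $|\Delta|$ satisfies (C1) and (C2). If $G_\Delta=\tilde S-S$ for finite signed measures $S$ and $\tilde S$ symmetric about $\mu$ and $\tilde\mu$, then $\Delta=0$.*

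*Proof.* Fix $T$ as in Lemma A.1(b).

*Step 1: holomorphic extensions.* For $y>0$, define

$$E_y(\zeta)=\int_{\{\alpha\le y\}}\beta\alpha^\beta e^{-(\beta+1)\zeta}\,\Delta(d\alpha,d\beta),\qquad h_y(z)=E_y(\log z)\quad(\operatorname{Re}z>0),$$

using the principal logarithm. Since $\alpha^\beta\le y^\beta$ on the domain of integration, (C2) shows that $E_y$ is entire. It is bounded on every half-plane $\{\operatorname{Re}\zeta\ge c\}$ and tends to zero as $\zeta\to+\infty$. Also $h_y(y)=g_\Delta(y)$. Put

$$Z_y(w)=\sum_{j\ge0}h_{y+jT}(y+jT+w).$$

To check convergence, note that

$$\sum_{j\ge0}g(y+jT;\alpha,\beta)\le\frac\beta y+\frac1T.\tag{8}$$

Indeed, the first nonzero term is at most $\beta/y$. Each later term is at most the average of $g$ over the preceding interval of length $T$.

If $0<c\le1$ and $\operatorname{Re}w\ge-(1-c)y$, then $|y+jT+w|\ge c(y+jT)$. Hence

$$|h_{y+jT}(y+jT+w)|\le\int c^{-\beta-1}g(y+jT;\alpha,\beta)\,d|\Delta|.$$

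By (8) and (C2), these bounds are summable in $j$, so the series converges uniformly on that half-plane. Thus $Z_y$ is holomorphic on $\{\operatorname{Re}w>-y\}$, is bounded on $\{\operatorname{Re}w\ge0\}$, and tends to zero as $w\to+\infty$. By construction,

$$Z_y(w)=h_y(y+w)+Z_{y+T}(w),\qquad \operatorname{Re}w>-y.\tag{9}$$

*Step 2: differentiation almost everywhere.* For $l\ge0$, let $H_l(x)=Z_{\rho(x)}^{(l)}(0)$. These functions are $T$-periodic, and $H_0(x)=\sum_{j\in\mathbb Z}g_\Delta(x+jT)$. We claim that, at almost every $x$, each $H_l$ is differentiable and

$$H_l'(x)=H_{l+1}(x).\tag{10}$$

Let $\nu$ be the image of $e^\beta|\Delta|(d\alpha,d\beta)$ under $(\alpha,\beta)\mapsto\rho(\alpha)$. This measure is finite by (C2) and singular by (C1). A finite singular measure has derivative zero Lebesgue-almost everywhere [13, Chapter 7]. That is,

$$\nu([y-r,y+r])=o(r)\quad\text{as }r\downarrow0$$

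for almost every $y\in(0,T)$. Fix such a $y$, and let $u$ be real with $|u|<\min(y,T-y)/2$. Termwise differentiation gives

$$H_l(y+u)-Z_y^{(l)}(u)=\sum_{j\ge0}\big\{h^{(l)}_{y+u+jT}-h^{(l)}_{y+jT}\big\}(y+u+jT).$$

The $j$th term is an integral against $\Delta$ over thresholds $\alpha$ between $y+jT$ and $y+u+jT$. These ranges are disjoint for different $j$. On the $j$th range we have $\alpha\le2(y+u+jT)$ and $y+u+jT\ge y/2$. The integrand is therefore bounded in absolute value by

$$\beta(\beta+1)\cdots(\beta+l)\,2^\beta(2/y)^{l+1}\le C_{l,y}\,e^\beta.$$

Consequently,

$$|H_l(y+u)-Z_y^{(l)}(u)|\le C_{l,y}\,\nu([y-|u|,y+|u|])=o(|u|).$$

Since $Z_y^{(l)}(u)=H_l(y)+uH_{l+1}(y)+O(u^2)$, this proves (10).

*Step 3: use of symmetry.* Lemma A.1(b) gives the case $l=0$ of

$$H_l(x)=(-1)^lH_l(2\mu-x)\quad\text{for almost every }x.\tag{11}$$

Two functions that agree almost everywhere have the same derivative at every point where both are differentiable. Hence (10) yields (11) for all $l$ by induction. Outside a single null set, Lemma A.2 now applies with $B_1=Z_{\rho(x)}$ and $B_2=Z_{\rho(2\mu-x)}$. Therefore $Z_y\equiv0$ for almost every $y\in(0,T)$.

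*Step 4: separating the terms of the series.* Suppose that $Z_y\equiv0$ for some $y>0$. By (9),

$$E_y(\zeta)=-Z_{y+T}(e^\zeta-y)$$

for real $\zeta$. The function $z\mapsto Z_{y+T}(z-y)$ is holomorphic on $\{\operatorname{Re}z>-T\}$, which contains the disc $|z|<T$. The identity therefore extends to the half-plane $\{\operatorname{Re}\zeta<\log T\}$. It shows that $E_y$ is bounded on $\{\operatorname{Re}\zeta\le\log(T/2)\}$.

By Step 1, $E_y$ is also bounded on the complementary half-plane and tends to zero at $+\infty$. Liouville's theorem gives $E_y\equiv0$, and then (9) gives $Z_{y+T}\equiv0$. Starting from Step 3 and repeating this argument, we obtain $E_y\equiv0$ for almost every $y>0$.

*Step 5: recovery of the mixing measure.* The function $t\mapsto e^{-it}E_y(-it)$ is the Fourier transform of the finite signed measure

$$B\mapsto\int_{(0,y]\times B}\beta\alpha^\beta\,\Delta(d\alpha,d\beta).$$

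This measure thus vanishes for almost every $y$, and by right continuity for every $y>0$. For each $y_0$, the rectangles $(0,y]\times B$ with $y\le y_0$ determine finite signed measures on $(0,y_0]\times(0,\infty)$. Hence $\beta\alpha^\beta\Delta$ vanishes on each such strip. Since $\beta\alpha^\beta>0$, we conclude that $\Delta=0$. ∎

**Proof of Theorem 2.1.** Apply Proposition A.3 with $\Delta=Q-\tilde Q$, $S=(1-\lambda)\tau_\mu P$ and $\tilde S=(1-\tilde\lambda)\tau_{\tilde\mu}\tilde P$. It gives $Q=\tilde Q$, so $\lambda=\tilde\lambda$ and $S=\tilde S$. Since $S\ne0$, Lemma A.1(a) gives $\mu=\tilde\mu$, and hence $P=\tilde P$. The remaining assertions hold because every finitely supported $Q$ satisfies (C1) and (C2). ∎

We prove Theorem 2.3 next, because Theorem 2.2(b) uses it.

**Proof of Theorem 2.3.** Suppose that $\lambda G+S=\tilde\lambda\tilde G+\tilde S$ are two representations in (6). Let their shapes be $q,\tilde q$, their endpoints $a,\tilde a$, and their centers $\mu,\tilde\mu$.

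*Step 1: the one-sided components are translates.* Let $T>0$ satisfy $2(\mu-\tilde\mu)\in T\mathbb Z$. Define $Z(z)=\lambda\sum_{j\ge0}q(z+jT)$, and define $\tilde Z$ likewise. By (5), $Z$ is holomorphic on $\{\operatorname{Re}z>0\}$ and

$$|Z(x+iy)|\le(1+|y|)^N\Big\{\gamma(x)+T^{-1}\int_x^\infty\gamma\Big\}.$$

The expression in braces decreases to zero as $x\to\infty$. A similar bound holds for $\tilde Z$. Put

$$B_x(w)=Z(\rho(x-a)+w)-\tilde Z(\rho(x-\tilde a)+w).$$

The periodized density of $\lambda G-\tilde\lambda\tilde G$ is $H(x)=B_x(0)$.

Call $x$ regular if neither $x$ nor $2\mu-x$ belongs to $\{a,\tilde a\}+T\mathbb Z$. For regular $x$ and small real $w$, we have $H(x+w)=B_x(w)$ and $H(2\mu-x-w)=B_{2\mu-x}(-w)$. These are equal by Lemma A.1(b) and continuity, so Lemma A.2 gives $B_x\equiv0$. Subtracting $B_x(w+T)$ from $B_x(w)$ leaves only the first term of each series. Thus

$$\lambda q(u+s(x))=\tilde\lambda\tilde q(u)\quad(u>T),\qquad\text{where } s(x)=\rho(x-a)-\rho(x-\tilde a).\tag{12}$$

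Suppose that $\tilde a-a\notin T\mathbb Z$, and put $r=\rho(\tilde a-a)\in(0,T)$. Then $s(x)$ equals $r$ on one open interval and $r-T$ on another. Both intervals contain regular points, so (12) gives $q(u+r)=q(u+r-T)$ for $u>T$. Since $q$ tends to zero at infinity, it vanishes on a half-line. By analyticity it vanishes everywhere, which is impossible for a density.

Hence $\tilde a-a\in T\mathbb Z$ and $s(x)=0$. By (12) and analyticity, $\lambda q=\tilde\lambda\tilde q$. Integration gives $\lambda=\tilde\lambda$, and so $q=\tilde q$. This proves the first assertion. If $\mu=\tilde\mu$, then $T$ was arbitrary, so $a=\tilde a$ and the two representations coincide.

*Step 2: necessity of (7).* Let $d=2(\mu-\tilde\mu)\ne0$. Step 1 with $T=|d|$ gives $\tilde G=\tau_{md}G$ for some integer $m$. Set

$$V=\lambda\sum_{j=1}^m\tau_{jd}G\quad\text{if }m\ge0,\qquad V=-\lambda\sum_{j=m+1}^0\tau_{jd}G\quad\text{if }m<0.$$

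In both cases $V(\mathbb R)=m\lambda$ and

$$S-\tilde S=\lambda(\tau_{md}G-G)=V-\tau_{-d}V.$$

Since $R_{\tilde\mu}\tau_{-d}=R_\mu$, it follows that

$$S-(V+R_\mu V)=\tilde S-(\tau_{-d}V+R_{\tilde\mu}\tau_{-d}V).$$

The left side is symmetric about $\mu$ and the right side about $\tilde\mu$. By Lemma A.1(a), $S=V+R_\mu V$. Comparing total masses gives $1-\lambda=2m\lambda$. Thus $m\ge1$ and (7) holds.

*Step 3: sufficiency and the number of representations.* If (7) holds, define $V$ as above and put $\tilde\mu=\mu-d/2$. Then

$$F=\lambda G+V+R_\mu V=\lambda\tau_{md}G+(\tau_{-d}V+R_{\tilde\mu}\tau_{-d}V).$$

The measure in parentheses is nonnegative, has mass $1-\lambda$, and is symmetric about $\tilde\mu\ne\mu$. This is a second representation.

By Step 2, every other representation is determined by a pair $(m,d)$ satisfying (7), and $\lambda$ determines $m$. The reflected measures in (7) have supports bounded above. Hence, for all large $x$,

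$$S\big((x,\infty)\big)=\lambda\sum_{j=1}^mG\big((x-jd,\infty)\big).$$

The survival function of $G$ is strictly decreasing on $(a,\infty)$, because $q$ is analytic and not identically zero. Two different values of $d$ therefore cannot both satisfy this identity for all large $x$. ∎

**Proof of Theorem 2.2.** (a) Let $a$ denote the threshold variable, and put

$$Q_1=\frac\lambda2\{\delta_\alpha(da)+g(a;\alpha,\beta)\,da\}\otimes\delta_{2\beta}.$$

For $x\ge\alpha$,

$$G_{Q_1}\big((x,\infty)\big)=\frac\lambda2\Big\{\Big(\frac\alpha x\Big)^{2\beta}+\int_\alpha^x\Big(\frac ax\Big)^{2\beta}g(a;\alpha,\beta)\,da+\Big(\frac\alpha x\Big)^\beta\Big\}=\lambda\Big(\frac\alpha x\Big)^\beta.$$

Hence $G_{Q_1}$ is the original Pareto part. Choose a continuously differentiable probability density $b$ that is symmetric about $\mu$ and has compact support in $(\alpha,\infty)$. Let

$$\Delta=\frac{\{a^{2\beta+1}b(a)\}'}{2\beta a^{2\beta}}\,da\otimes\delta_{2\beta}.$$

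Then

$$g_\Delta(x)=x^{-2\beta-1}\int_0^x\{a^{2\beta+1}b(a)\}'\,da=b(x)\qquad(x>0),$$

and so $\Delta(\Xi)=1$. The function $g(\cdot\,;\alpha,\beta)$ is bounded away from zero on the support of $b$. Thus $\tilde Q=Q_1-\varepsilon\Delta$ is nonnegative for small $\varepsilon>0$. It satisfies (C2) and has mass $\lambda-\varepsilon$. Finally,

$$F-G_{\tilde Q}=(1-\lambda)\tau_\mu P+\varepsilon b(x)\,dx$$

is nonnegative and symmetric about $\mu$.

(b) Let $G$ be Pareto with parameters $(\alpha,\beta)$. Use (7) with $m=1$ and $d>0$, so that the second representation has asymmetric part $\frac13\tau_dG$. Put $r=d/(\alpha+d)$. For $x\ge\alpha+d$, the binomial series gives

$$\Big(\frac\alpha{x-d}\Big)^\beta=\sum_{j\ge0}\pi_j\Big(\frac{\alpha+d}x\Big)^{\beta+j},\qquad \pi_j=\binom{\beta+j-1}{j}(1-r)^\beta r^j.$$

The $\pi_j$ are negative binomial probabilities. Therefore $\frac13\tau_dG=G_{\tilde Q}$ with $\tilde Q=\frac13\sum_j\pi_j\delta_{(\alpha+d,\beta+j)}$. The required exponential moment is finite when $re^{t_0}<1$, which holds for small $d$. ∎

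### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** The function $M(\theta,\mu)$ is continuous in $t$. Its norm is therefore zero exactly when the signed measure $F-G_\theta$ is symmetric about $\mu$. In that case, Proposition A.3 applies to

$$G_{Q_0-Q_\theta}=(F-G_\theta)-S_0.$$

It gives $Q_\theta=Q_0$, and Lemma A.1(a) then gives $\mu=\mu_0$. Thus $\|M\|$ has no zero on $\Theta_k\times\mathbb R$ for $k<k_0$. For $k=k_0$, its zeros are the relabelings of $(\theta_0,\mu_0)$.

Put $v_\theta=\varphi-\psi_\theta$. We have $\|v_\theta\|>0$, since otherwise $M(\theta,\mu)$ would vanish for every $\mu$. Moreover,

$$\|M(\theta,\mu)\|^2=\tfrac12\|v_\theta\|^2-\tfrac12\operatorname{Re}\int e^{-2it\mu}v_\theta(t)^2\,W(dt).$$

The set $\{v_\theta^2:\theta\in\Theta_k\}$ is compact in $L_1(W)$. By the Riemann–Lebesgue lemma, the last integral tends to zero as $|\mu|\to\infty$, uniformly in $\theta\in\Theta_k$. It follows that the continuous function $\|M\|$ is bounded away from zero on $\Theta_k\times\mathbb R$ outside any open set containing its zeros.

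Let $\varepsilon_n=\|\varphi_n-\varphi\|$, so that $\|M_n-M\|\le\varepsilon_n$ at every parameter value. Since $\varphi_n(t)$ is an average of bounded independent variables,

$$E\varepsilon_n^8\le\int E|\varphi_n-\varphi|^8\,dW\le Cn^{-4}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\varepsilon_n\le n^{-1/3}$ for all large $n$. Now $D_{n,k_0}\le\varepsilon_n$, whereas $D_{n,k}$ has a positive limit for each $k<k_0$. Hence $\hat k=k_0$ eventually, and then

$$\|M(\hat\theta,\hat\mu)\|\le2\varepsilon_n+n^{-1}\to0.\tag{13}$$

This proves the convergence. ∎

**Proof of Theorem 3.2.** *Step 1: the derivative.* We omit the subscript zero on the Pareto parameters. In a direction $(\dot\lambda_j,\dot\alpha_j,\dot\beta_j)_{j\le k_0}$, the derivative of $\psi_\theta$ is the Fourier transform of the finite signed measure

$$\Gamma=\sum_j\big[\{a_j+b_j\log(x/\alpha_j)\}\,g(x;\alpha_j,\beta_j)\,dx-c_j\delta_{\alpha_j}\big],$$

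where

$$c_j=\lambda_j\beta_j\dot\alpha_j/\alpha_j,\qquad b_j=-\lambda_j\dot\beta_j,\qquad a_j=\dot\lambda_j+c_j+\lambda_j\dot\beta_j/\beta_j.$$

This change of coordinates is invertible. Near the true value, the partial derivatives of $M(\theta,\mu)(t)$ are continuous and bounded by $C(1+|t|)$. By dominated convergence, $M$ is differentiable as a map into $L_2(W)$.

The elements of $\mathcal L$ are the functions $L(x)=(\Gamma-R_{\mu_0}\Gamma)((x,\infty))$. By the assumptions on the thresholds, only the $j$th summand of $\Gamma$ can make $L$ nonsmooth at $\alpha_j$. At that point $L$ jumps by $c_j$, and $L'$ jumps by $-a_j\beta_j/\alpha_j$. When $a_j=0$, $L''$ jumps by $-b_j\beta_j/\alpha_j^2$. Therefore

$$L\text{ agrees a.e. with a }C^2\text{ function}\ \Longrightarrow\ a_j=b_j=c_j=0\text{ for all }j.\tag{14}$$

In particular, $\mathcal L$ contains no nonzero $C^2$ function, which proves the first sufficient condition in the theorem.

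For the second, let $k_0=1$ and suppose that $L(x)=(1-\lambda_1)p(x-\mu_0)$ almost everywhere, with $p$ satisfying (3). Continuity gives $c_1=0$. For large $x$,

$$L(x)=(\alpha_1/x)^{\beta_1}\{a_1+b_1/\beta_1+b_1\log(x/\alpha_1)\}.$$

The tail condition forces $a_1=b_1=0$. Then $L=0$, a contradiction.

*Step 2: nonsingularity.* Suppose that the derivative of $M$ vanishes in a direction whose $\theta$-part is as above and whose $\mu$-part is $u$. With hats denoting Fourier transforms, and using that $e^{-it\mu_0}\widehat{S_0}(t)$ is real, this says

$$2iut\,\widehat{S_0}(t)+\widehat\Gamma(t)-\widehat{R_{\mu_0}\Gamma}(t)=0\quad\text{for all }t.$$

Equivalently, the distributional derivative of $2uS_0+L(x)\,dx$ is zero. This measure is thus a constant multiple of Lebesgue measure. Since $S_0$ is finite and $L(x)\to0$ as $x\to\infty$, the constant is zero.

If $u\ne0$, then $S_0$ has the density $-L/(2u)\in\mathcal L$, which is excluded. Hence $u=0$ and $L=0$, and (14) shows that the whole direction is zero. Thus $J$ is nonsingular.

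*Step 3: linearization.* The rest is the usual minimum distance argument; see Pollard [12]. Write $\eta=(\theta,\mu)$. Since $\varepsilon_n=O_P(n^{-1/2})$, consistency, (13) and Step 2 give $\hat\eta-\eta_0=O_P(n^{-1/2})$.

Let $U_n=M_n(\eta_0)$ and $\Lambda_n(\eta)=U_n+\dot M^T(\eta-\eta_0)$. Then

$$\|M_n(\eta)-\Lambda_n(\eta)\|\le o(|\eta-\eta_0|)+|\mu-\mu_0|\,\|t(\varphi_n-\varphi)\|,$$

and the last norm is $O_P(n^{-1/2})$. The minimizer of $\|\Lambda_n\|$ is

$$\eta^*=\eta_0-J^{-1}\int\dot M\,U_n\,dW.$$

It satisfies $\eta^*-\eta_0=O_P(n^{-1/2})$. Since $\eta_0$ is an interior point, $\eta^*$ lies in $\Theta_{k_0}\times\mathbb R$ with probability tending to one.

At both $\hat\eta$ and $\eta^*$ we have $\|\Lambda_n\|=O_P(n^{-1/2})$ and $\|M_n-\Lambda_n\|=o_P(n^{-1/2})$. By orthogonality and the near-minimality of $\hat\eta$,

$$(\hat\eta-\eta^*)^TJ(\hat\eta-\eta^*)=\|\Lambda_n(\hat\eta)\|^2-\|\Lambda_n(\eta^*)\|^2\le o_P(n^{-1}).$$

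Hence $\hat\eta-\eta^*=o_P(n^{-1/2})$. Finally, $U_n(t)$ is the centered sample mean of $\sin\{t(X_l-\mu_0)\}$, $l=1,\dots,n$. The central limit theorem applied to $\int\dot M\,U_n\,dW$ completes the proof. ∎
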